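# The Value of Keeping Prices Secret: Exact Regret Asymptotics for On-line Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers a price in $[0,1]$ to each of $n$ buyers and learns only whether each offer is accepted. For valuations fixed in advance by an adversary, Kleinberg and Leighton placed the optimal regret between $\Omega(n^{2/3})$ and $O(n^{2/3}(\log n)^{1/3})$. Later bandit algorithms removed the logarithm. We show that this improvement depends on the seller's prices remaining secret.

If the adversary may choose each valuation after seeing the earlier prices, the minimax expected regret against the best fixed price in hindsight is $(0.426\ldots+o(1))\,n^{2/3}(\ln n)^{1/3}$. The constant is given by an explicit one-variable maximization.

We also let the adversary see each price only after a delay of $d$ buyers. For $d=n^{\alpha+o(1)}$ with $0\le\alpha<1$, and a seller who knows $n$ and $d$, the constant is multiplied by exactly $\min\{1,3(1-\alpha)\}^{1/3}$. Delays up to $n^{2/3}$ therefore do not help the seller to first order. Regret $O(n^{2/3})$ is attainable if and only if $d=\Omega(n)$.

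## 1 Introduction

A vendor who sells on the Internet can change her price with every customer, but she cannot easily keep those prices private. Quotes are recorded and passed on, and later demand may depend on them. We study what this costs in the on-line posted-price auction of Kleinberg and Leighton [16].

A seller with unlimited supply meets $n$ buyers in sequence. She offers buyer $t$ a price $x_t\in[0,1]$. The buyer has a valuation $v_t\in[0,1]$, and the seller observes only $\chi_t=\mathbf 1\{v_t\ge x_t\}$. The *regret* of a randomized pricing strategy is

$$\mathbf E\Big[\max_{y\in[0,1]}\sum_{t=1}^n y\,\mathbf 1\{v_t\ge y\}-\sum_{t=1}^n x_t\chi_t\Big].$$

The fixed price is evaluated on the valuations that actually occurred.

Say that an adversary has *delay* $d\in\{1,\dots,n\}$ if $v_t$ is a function of its private random seed and the prices $x_1,\dots,x_{t-d}$. This gives three valuation models.

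**Oblivious** ($d=n$): The adversary never sees a price. This is the worst-case model of [16].

**Adaptive** ($d=1$): The adversary sees every earlier price, but not the current one.

**Delayed** ($1<d<n$): Each price becomes known $d$ buyers after it is offered.

Let $V(n,d)$ be the infimum, over strategies that may depend on $n$ and $d$, of the worst regret against adversaries with delay $d$. It is non-increasing in $d$, and it is known that $V(n,n)=\Theta(n^{2/3})$ [3, 16]. Define

$$A=\max_{0<r\le1} r^2(1-r+r\ln r)=0.0386\ldots,\qquad \kappa=6A=0.232\ldots$$

The maximum is attained at $r=0.466\ldots$. We prove three theorems.

**Theorem 1.1.** *For adaptive valuations,*

$$V(n,1)=\big((\kappa/3)^{1/3}+o(1)\big)\,n^{2/3}(\ln n)^{1/3},\qquad (\kappa/3)^{1/3}=0.426\ldots$$

**Theorem 1.2.** *For delayed valuations with $d=n^{\alpha+o(1)}$, where $\alpha\in[0,1]$ is fixed,*

$$V(n,d)=\Big(\big(\kappa\min\{\tfrac13,\,1-\alpha\}\big)^{1/3}+o(1)\Big)\,n^{2/3}(\ln n)^{1/3}.$$

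**Theorem 1.3.** *For any sequence of delays $d=d(n)$, we have $V(n,d)=O(n^{2/3})$ if and only if $d=\Omega(n)$.*

Thus the factor $(\log n)^{1/3}$ in the upper bound of [16], although unnecessary in their model, is necessary when prices become known within $n^{0.99}$ buyers. At $\alpha=1$, Theorem 1.2 says only that the regret is $o(n^{2/3}(\ln n)^{1/3})$. We do not determine the leading term for such delays, and we do not analyze running times.

The lower bound changes the seller's task. An oblivious adversary hides one profitable price, which the seller must find. Our adversary hides many, and withdraws each one after the seller has tested it enough. Finding one then earns her almost nothing, while overlooking even one gives her large regret.

Matching the constant takes two further ideas. First, the usual reduction to independent bandit arms discards the fact that a response at one price carries information about other prices. We recover this information by smoothing over the *quantiles* of the seller's own price distribution. Second, we show that under a delay $d$, a simple random benchmark is beaten by only about $n/d$ grid prices at any given time. The seller needs high confidence only about those.

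### 1.1 Related work

Blum, Kumar, Rudra and Wu [7] applied adversarial bandit algorithms to posted pricing. Kleinberg and Leighton [16] tuned this reduction for additive regret, and proved the $\Omega(n^{2/3})$ bound by perturbing an equal-revenue distribution in one place. Our lower bound starts from the same kind of perturbation.

Audibert and Bubeck [3] gave a strategy with expected regret $O(\sqrt{nK})$ for $K$ arms with oblivious rewards in $[0,1]$. On a grid of $n^{1/3}$ prices it has regret $O(n^{2/3})$. Against adaptive adversaries, the algorithm Exp3.P of [5] can be tuned to have expected regret $O(\sqrt{nK\log K})$; see [8]. The best published bounds on $V(n,1)$ that we know are therefore $\Omega(n^{2/3})$ and $O(n^{2/3}(\log n)^{1/3})$. The recent work of Dai, Lin and Slivkins [10], which treats adaptive valuations when the seller may offer menus, also quotes the posted-price rate only up to logarithms.

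Dani and Hayes [11] showed that adaptivity can greatly increase the regret of a particular algorithm, Exp3. Auer and Chiang [6] used an adversary that withdraws an arm's advantage once the arm has been played often. We apply this device to many prices at once. Gerchinovitz and Lattimore [14] proved that every bandit strategy, on some instance, has regret $\Omega(\sqrt{nK\log(1/\delta)})$ with probability of order $\delta$. Our adversary can be viewed as running many such unlikely events in parallel. Policy regret [2], which re-runs the adversary against the fixed price, is a different quantity and is not studied here.

Our upper bounds use several known tools. Optimistic estimates come from [5]. Their logarithmic form and the square-root potential come from [3]; see also [4]. Choosing a sampling rule and an estimator together by a minimax argument is the method of Lattimore and Szepesvári [18], extended to adaptive adversaries in [13]. Kernels that depend on the learner's current distribution appear in bandit convex optimization [9]. The pairing of a triangular perturbation with a triangular kernel, which gives an exact constant at the rate $(\ln n/n)^{1/3}$, is familiar from sup-norm regression [12, 17]. Section 3 also uses random subsets of arms [19], experts with different starting times [15], and a master that combines learners [1].

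## 2 Adaptive valuations

### 2.1 Preliminaries

Write $\rho_t(y)=y\mathbf 1\{v_t\ge y\}$. The *demand curve* of a random valuation $v$ is $D(x)=\Pr(v\ge x)$. Absolute values and powers of vectors are taken coordinatewise. By Jensen's inequality, any finite family of random variables satisfies

$$\mathbf E\max_i X_i\le\theta^{-1}\ln\sum_i\mathbf E e^{\theta X_i}\qquad(\theta>0).\tag{1}$$

For $G\in\mathbb R^m$ and $\eta>0$, define

$$\Psi_\eta(G)=\max_\pi\Big\{\langle\pi,G\rangle+\frac2\eta\sum_i\sqrt{\pi_i}\Big\},$$

where $\pi$ ranges over probability vectors. Clearly $\Psi_\eta(G)\ge\max_iG_i$ and $\Psi_\eta(0)=2\sqrt m/\eta$. The following standard lemma is proved in Appendix A.

**Lemma 2.1.** *The maximizer $\pi=\pi_\eta(G)$ is unique and has positive coordinates. If $\eta\|g\|_\infty\le1/2$, then*

$$\langle\pi,g\rangle\le\Psi_\eta(G+g)-\Psi_\eta(G)\le\langle\pi,g\rangle+2\eta\sum_i\pi_i^{3/2}g_i^2.$$

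Throughout the paper,

$$L=\ln\min\{n/d,\;n^{1/3}\}.$$

### 2.2 Lower bound

A general delay adds little to the proof, so we treat it now.

**Theorem 2.2.** *Along any sequence of pairs $(n,d)$ with $n/d\to\infty$,*

$$V(n,d)\ge(1-o(1))\,(\kappa n^2L)^{1/3}.$$

Note that $L\to\infty$. Let $r$ be the maximizer in the definition of $A$, fix a sufficiently small $\varepsilon>0$, and set

$$\Delta=\Big(\frac{(1-6\varepsilon)\kappa L}{n}\Big)^{1/3},\qquad \Lambda=(1-3\varepsilon)L,\qquad N=e^{(1-\varepsilon)L}.$$

Implicit constants in this subsection may depend on $\varepsilon$. The definition of $L$ gives

$$NL\Delta\le L^{4/3}e^{-\varepsilon L}\to0,\qquad Nd/n\le e^{-\varepsilon L}\to0.\tag{2}$$

We construct one randomized adversary against which every strategy has regret at least $(1-o(1))n\Delta$. Conditioning on the seller's coins, we may assume that she is deterministic. All estimates will be uniform over her strategies.

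#### 2.2.1 A random family of bumps

The base demand curve is $D_0(x)=\min\{1,r/x\}$. Under it, every price in $[r,1]$ earns $r$. A *bump at $y$* raises to $y$ every valuation in

$$I_y=\Big(\frac{ry}{r+\Delta},\,y\Big].$$

The resulting demand curve $D_y$ equals $(r+\Delta)/y$ on $I_y$ and $D_0$ elsewhere. Under $D_y$, the price $y$ earns $r+\Delta$.

Let $\mu$ be the probability measure on $[r,1]$ with density

$$\mu(y)=\frac{r^2}{A}\Big(1-\frac ry\Big).$$

Divide $(r+\varepsilon,1]$ into $m=\lfloor1/(L\Delta)\rfloor$ half-open *cells* of equal length. For a cell $c$, let $Y_c=\{y:I_y\subseteq c\}$, and put $Y=\bigcup_cY_c$. The set $c\setminus Y_c$ has length at most $\Delta/r$, and $\mu([r,r+\varepsilon])\le r\varepsilon^2/(2A)\le\varepsilon/2$. Hence $\mu(Y)\ge1-\varepsilon$ for large $n$.

Before the auction, the adversary treats the cells independently. With probability $p_c=N\mu(Y_c)$ it *plants* one location in cell $c$, drawn from $\mu$ conditioned on $Y_c$. Otherwise it leaves the cell empty. By (2), $\max_cp_c=O(N/m)\to0$. The expected number of planted locations is at most $N$.

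#### 2.2.2 Outline of the proof

The density $\mu$ is chosen so that no price reveals more than about $\Delta^3/\kappa$ units of relative entropy about a random location. Whatever the seller does, a constant fraction of the locations thus receives at most $\Lambda$ units in total.

The responses typically reduce the odds of a bump at such a location by a factor of at most about $e^{\Lambda}$. Since $N$ is much larger than $e^\Lambda$, one of these locations is very likely to have been planted. The adversary keeps that bump for the whole auction. It withdraws each bump that receives more attention, before the seller can gain much from it.

#### 2.2.3 Definition of evidence

For $y\in Y$, let $i_y(x)$ be the relative entropy $\mathrm{KL}(\mathrm{Ber}(D_0(x))\,\|\,\mathrm{Ber}(D_y(x)))$. It vanishes off $I_y$. On $I_y$, both probabilities are bounded away from $0$ and $1$ and differ by $O(\Delta)$. So, uniformly,

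$$i_y(x)=(1+O(\Delta))\,\frac{(D_y(x)-D_0(x))^2}{2D_0(x)(1-D_0(x))}=O(\Delta^2).\tag{3}$$

The *evidence* about $y$ after $t$ buyers is $J_t(y)=\sum_{s\le t}i_y(x_s)$, with $J_t=0$ for $t\le0$. Call $y$ *active at time $t$* if $J_{t-d}(y)\le\Lambda$, and *quiet* if $J_n(y)\le\Lambda$. These definitions involve only the prices, and apply whether or not $y$ is planted. A quiet location is active at all times.

To produce $v_t$, the adversary draws a fresh sample from $D_0$ and applies the bumps at all planted locations that are active at time $t$. This adversary has delay $d$.

#### 2.2.4 Proof of the lower bound

**Lemma 2.3.** *The seller's expected revenue is at most $rn+o(n\Delta)$.*

*Proof.* Let $\delta_t\ge0$ be the amount by which the demand curve in force at time $t$ exceeds $D_0$ at $x_t$. The expected revenue is at most $rn+\mathbf E\sum_t\delta_t$.

If $t$ is the last time at which $y$ is active, then $J_t(y)\le\Lambda+O(d\Delta^2)$ by (3). By Pinsker's inequality, each planted location therefore contributes at most $\Lambda+O(d\Delta^2)$ to $\sum_t\delta_t^2$. Cauchy–Schwarz now gives

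$$\Big(\frac{\mathbf E\sum_t\delta_t}{n\Delta}\Big)^2\le\frac{N(\Lambda+O(d\Delta^2))}{n\Delta^2}=O(N\Delta+Nd/n),$$

which tends to zero by (2). ∎

**Lemma 2.4.** *For large $n$ and every sequence of prices, the quiet locations have $\mu$-measure at least $2\varepsilon$.*

*Proof.* Fix $x\in(r+\varepsilon,1]$; other prices contribute no evidence. Put $\bar x=x(1+\Delta/r)$. We have $x\in I_y$ exactly when $x\le y<\bar x$. In that case $\mu(y)=(1+O(\Delta))\mu(x)$ and

$$0\le D_y(x)-D_0(x)=\frac{r(\bar x-y)}{xy}\le\frac{r(\bar x-y)}{x^2}.$$

The square of the right side integrates over $[x,\bar x]$ to $\Delta^3/(3rx)$. By (3),

$$\int_Yi_y(x)\,d\mu(y)\le(1+o(1))\,\frac{r^2(1-r/x)}{A}\cdot\frac{\Delta^3/(3rx)}{2(r/x)(1-r/x)}=(1+o(1))\frac{\Delta^3}{\kappa}.$$

Summing over the $n$ offers gives $\int_YJ_n\,d\mu\le(1+o(1))(1-6\varepsilon)L$. By Markov's inequality, the locations in $Y$ that are not quiet have measure at most

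$$(1+o(1))\frac{1-6\varepsilon}{1-3\varepsilon}\le1-3\varepsilon$$

for large $n$. Since $\mu(Y)\ge1-\varepsilon$, the lemma follows. ∎

**Lemma 2.5.** *With probability $1-o(1)$, some planted location is quiet.*

*Proof.* Let $\ell=(\chi_1,\dots,\chi_n)$ be the outcome of the auction. It determines all prices, and hence which locations are active at each time. For $y\in Y$ define

$$\Gamma_y(\ell)=\prod_{t:\ x_t\in I_y,\ y\text{ active at }t}\Big(\frac{D_y(x_t)}{D_0(x_t)}\Big)^{\chi_t}\Big(\frac{1-D_y(x_t)}{1-D_0(x_t)}\Big)^{1-\chi_t}.$$

The intervals of planted locations are disjoint. So the probability of $\ell$, given the planting, is its probability under $D_0$ multiplied by $\prod_{y\text{ planted}}\Gamma_y(\ell)$.

It follows that the cells remain independent conditional on $\ell$. The conditional probability that cell $c$ has its planted location in $dy$ is $N\Gamma_y\,\mu(dy)/T_c$, where

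$$T_c=1-p_c+N\int_{Y_c}\Gamma_y\,d\mu(y).$$

Writing $c(y)$ for the cell of $y$, we obtain

$$\Pr(\text{no planted location is quiet}\mid\ell)\le\exp\Big(-N\int_{y\text{ quiet}}\frac{\Gamma_y}{T_{c(y)}}\,d\mu(y)\Big).\tag{4}$$

Call $y$ *bad* if $T_{c(y)}>2$, or if $y$ is quiet and $\ln\Gamma_y<-(1-2\varepsilon)L$. We claim that $\Pr(y\text{ is bad})\to0$, uniformly in $y\in Y$.

Let $c=c(y)$. At a cost of $p_c=o(1)$ in probability, condition on $c$ being empty. Condition also on the planting in the other cells. Responses to offers in $c$ now follow $D_0$. Hence, for each $y'\in Y_c$, the partial products of $\Gamma_{y'}$ form a martingale of mean one. The integral term in $T_c$ thus has mean $p_c$, and $\Pr(T_c>2)\le p_c$.

Next let $\lambda_t$ be the log-likelihood ratio of $\chi_t$ under $D_y$ versus $D_0$, with $\lambda_t=0$ if $x_t\notin I_y$. Given the past, $\lambda_t$ has mean $-i_y(x_t)$. Its variance is $O(i_y(x_t))$ by (3), because $|\lambda_t|=O(D_y(x_t)-D_0(x_t))$. The event $J_t(y)\le\Lambda$ is determined before $\chi_t$ is drawn, so

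$$S=\sum_t\mathbf 1\{J_t(y)\le\Lambda\}\,(\lambda_t+i_y(x_t))$$

is a sum of martingale differences with $\mathbf ES^2=O(\Lambda)$. If $y$ is quiet, then $\ln\Gamma_y=S-J_n(y)\ge S-\Lambda$. Chebyshev's inequality gives $\Pr(S<-\varepsilon L)=O(1/L)$, which proves the claim.

By Fubini's theorem and Markov's inequality, the bad locations have measure at most $\varepsilon$ with probability $1-o(1)$. On that event, Lemma 2.4 leaves measure at least $\varepsilon$ of quiet locations that are not bad. The right side of (4) is then at most

$$\exp\big(-\tfrac{\varepsilon}{2}Ne^{-(1-2\varepsilon)L}\big)=\exp\big(-\tfrac\varepsilon2e^{\varepsilon L}\big)\to0.\qquad∎$$

*Proof of Theorem 2.2.* Condition on the planting. For a planted $y$, let

$$M_y=\sum_t\big(\mathbf E[\rho_t(y)\mid\text{past}]-\rho_t(y)\big),\qquad M^*=\max\{0,\max_{y\text{ planted}}M_y\}.$$

At most $m$ locations are planted. Hoeffding's lemma and (1) give $\mathbf EM^*\le\sqrt{2n\ln(m+1)}=o(n\Delta)$.

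A planted quiet location $y$ earns $n(r+\Delta)-M_y$ as a fixed price. The price $r$ always earns exactly $rn$. By Lemma 2.5, the best fixed price therefore earns at least $rn+(1-o(1))n\Delta$ in expectation. Subtract the bound of Lemma 2.3 and let $\varepsilon\to0$. ∎

### 2.3 Upper bound

We restrict the seller to the grid $X=\{1/K,2/K,\dots,1\}$, where $K=\lceil n^{1/3}\rceil$. Rounding the best fixed price down loses at most $n/K\le n^{2/3}$.

An *experiment* consists of a distribution on $X$ and a table of real numbers $Z_y(x,\chi)$, for $x,y\in X$ and $\chi\in\{0,1\}$. To run it, the seller draws $x$ from the distribution, offers it, observes $\chi$, and records the vector $Z=(Z_y(x,\chi))_{y\in X}$. Put

$$c_1=\tfrac23\sqrt{2A}=\sqrt{4\kappa/27}.$$

**Lemma 2.6.** *For every $\varepsilon>0$ there are $C\ge1$ and $h_0\in(0,1)$, independent of $K$, with the following property. For every $h\in(0,h_0]$ and every distribution $q$ on $X$ with full support, some experiment satisfies, for all $v\in[0,1]$ and $y\in X$:*

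1. $\mathbf EZ_y\ge y\mathbf 1\{v\ge y\}$;
2. $|Z_y|\le C/h$ *and* $\mathbf E|Z_y|\le3$;
3. $\mathbf E\big[\langle w,|Z|\rangle^2\big]\le C/\lambda$ *for every distribution $w$ and $\lambda>0$ with $\lambda w\le q$;*
4. $\mathbf E\big[\langle q,Z+\tfrac12h^2Z^2\rangle-x\chi\big]\le(c_1+\varepsilon)h$.

The proof is in Appendix B. Property 4 carries the sharp constant. Its first term charges for the bias of the estimates and its second for their variance.

Fix $\varepsilon>0$; implicit constants may again depend on it. Take

$$h=\Big(\frac{2L}{c_1n}\Big)^{1/3},\qquad\text{so that}\qquad \frac L{h^2}+c_1nh=\tfrac32c_1nh=(\kappa n^2L)^{1/3}.\tag{5}$$

In each round $t$, our strategies choose a distribution $q_t$ from the history and run the experiment of Lemma 2.6 for $q_t$. From the resulting vector $Z_t$ they form the estimates

$$\hat\rho_t(y)=-h^{-2}\ln\big(1-h^2Z_{t,y}\big).$$

Let $\xi_t(y)=\rho_t(y)-\hat\rho_t(y)$ be the amount by which revenue is underestimated. Let $\mathbf E_t$ denote expectation conditional on the adversary's seed and on all of the seller's random choices before the draw of $x_t$. This conditioning fixes $q_t$ and $v_t$.

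**Corollary 2.7.** *For large $n$ we have $Z_{t,y}\le\hat\rho_t(y)$ and $|\hat\rho_t(y)|\le2|Z_{t,y}|$, and*

$$\mathbf E_t\,e^{h^2\xi_t(y)}\le1,\tag{6}$$

$$\mathbf E_t\big[\langle q_t,\hat\rho_t\rangle-x_t\chi_t\big]\le(c_1+2\varepsilon)h.\tag{7}$$

*Proof.* For $|z|\le1/2$ we have $z\le-\ln(1-z)\le z+z^2/2+|z|^3$ and $|\ln(1-z)|\le2|z|$. These apply to $z=h^2Z_{t,y}$ by property 2, and give the first two assertions.

The left side of (6) equals $e^{h^2\rho_t(y)}(1-h^2\mathbf E_tZ_{t,y})$, which is at most $1$ by property 1. Inequality (7) follows from property 4, because $h^4\mathbf E_t|Z_{t,y}|^3\le3C^2h^2\le\varepsilon h$. ∎

**Theorem 2.8.** $V(n,1)\le(1+o(1))\big(\tfrac13\kappa n^2\ln n\big)^{1/3}$.

*Proof.* Here $L=\frac13\ln n$. Let $\eta=n^{-1/2}$ and $q_t=\pi_\eta(\sum_{s<t}\hat\rho_s)$. Since $\eta\|\hat\rho_t\|_\infty\le2C\eta/h\to0$, Lemma 2.1 applies in every round. Summing it gives

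$$\max_y\sum_t\hat\rho_t(y)\le\frac{2\sqrt K}\eta+\sum_t\langle q_t,\hat\rho_t\rangle+2\eta\sum_t\sum_yq_t(y)^{3/2}\hat\rho_t(y)^2.$$

Property 3 for a point mass gives $\mathbf E_t\hat\rho_t(y)^2\le4C/q_t(y)$. As $\sum_y\sqrt{q_t(y)}\le\sqrt K$, the first and last terms have expectation $O(\sqrt{nK})=O(n^{2/3})$.

By (6) and (1), $\mathbf E\max_y\sum_t\xi_t(y)\le h^{-2}\ln K$. Together with (7), this bounds the regret by

$$h^{-2}\ln K+(c_1+2\varepsilon)nh+O(n^{2/3}).$$

Now use $\ln K=L+o(1)$ and (5), and let $\varepsilon\to0$. ∎

Theorems 2.2 and 2.8 prove Theorem 1.1.

## 3 Delayed valuations

### 3.1 Upper bound

The preceding proof pays $h^{-2}\ln K$ because any of the $K$ prices might turn out to be the best one. We now reduce this term to about $h^{-2}\ln(n/d)$.

**Theorem 3.1.** *If $d=n^{\alpha+o(1)}$ with $2/3<\alpha<1$, then $V(n,d)\le(1+o(1))(\kappa n^2L)^{1/3}$.*

Here $L=\ln(n/d)=\Theta(\ln n)$. We keep the notation of Section 2.3, with $h$ given by (5). Implicit constants may also depend on $\alpha$.

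#### 3.1.1 A benchmark that few prices beat

Split the buyers into $B=\lceil n/d\rceil$ consecutive *batches* of size $d$, the last possibly shorter. Given the adversary's seed, all valuations in a batch are determined before the batch starts.

At the start of batch $j$, the seller draws $k=\lceil K/B\rceil$ independent uniform prices from $X$, forming a set $S_j$. Let $R_j(y)$ be the total revenue of price $y$ in batch $j$, and let $y_j^*$ maximize $R_j$ over $S_j$. Ties are broken by a fixed rule. For $t$ in batch $j$, put $b_t=y^*_j$.

If $\tau$ is $0$ or the end of a batch, define the set of *leaders*

$$\mathcal L(\tau)=\Big\{y\in X:\ \sum_{t\le\tau}\rho_t(y)>\sum_{t\le\tau}\rho_t(b_t)\Big\}.$$

The seller knows neither $b_t$ nor the leaders. They appear only in the analysis.

**Lemma 3.2.** *For every such $\tau$, $\mathbf E|\mathcal L(\tau)|=O(B\ln^2n)$.*

*Proof.* All sums over $j$ below run over the batches completed by time $\tau$. Put $\nu=\lceil3B\ln n\rceil$, which is at most $K$ for large $n$.

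Let $X_j$ consist of the $\nu$ best prices in batch $j$. Let $u_j=\min_{y\in X_j}R_j(y)$ and $e_j(y)=\max\{0,R_j(y)-u_j\}$. These are determined before $S_j$ is drawn, and $e_j$ vanishes off $X_j$. The set $S_j$ misses $X_j$ with conditional probability at most $e^{-k\nu/K}\le n^{-3}$.

Fix $H\in\{1/K,2/K,\dots,n+1/K\}$. Let $a_j=\min\{1,e_j(y_j^*)/H\}$, and let $\bar a_j$ be its conditional mean just before $S_j$ is drawn. If some draw lands in $X_j$, then the first such draw is uniform on $X_j$, and $y_j^*$ is at least as good as that draw. Hence

$$\bar a_j\ge\frac1{2\nu}\sum_{y\in X}\min\{1,e_j(y)/H\}.\tag{8}$$

Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\mathbf E\exp\sum_j(\bar a_j/2-a_j)\le1$. So with probability at least $1-n^{-3}$,

$$\sum_j\bar a_j\le2\sum_ja_j+6\ln n.\tag{9}$$

Outside an event of probability at most $(B+nK+1)n^{-3}$, every $S_j$ meets $X_j$ and (9) holds for all $H$ at once. The exceptional event contributes $o(1)$ to $\mathbf E|\mathcal L(\tau)|$, so assume that it does not occur.

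Take $H=1/K+\sum_je_j(y_j^*)$, which is one of the listed values because all revenues are multiples of $1/K$. For this $H$ we have $\sum_ja_j\le1$.

Now $R_j(y_j^*)=u_j+e_j(y^*_j)$, while $R_j(y)\le u_j+e_j(y)$ for every $y$. Every leader therefore satisfies $\sum_je_j(y)\ge H$, and so $\sum_j\min\{1,e_j(y)/H\}\ge1$. By (8) and (9),

$$|\mathcal L(\tau)|\le2\nu\sum_j\bar a_j\le2\nu(2+6\ln n).\qquad∎$$

#### 3.1.2 The pricing strategy

Let $M=\lceil\sqrt{\ln n}\rceil$. Put $\tau_s=d\lfloor sn/(Md)\rfloor$ for $0\le s<M$, and $\tau_M=n$. These times divide the auction into $M$ *epochs*. Each epoch is a union of batches and, for large $n$, has length at most $2n/M$.

The strategy has two levels. The lower level, the *tracker*, competes with $b_t$. For $t$ in batch $j$, let $G_t\in\mathbb R^{S_j}$ be the sum of the estimates from the earlier rounds of that batch, restricted to $S_j$. With $\eta'=d^{-1/2}$, the tracker recommends the distribution $w_t=\pi_{\eta'}(G_t)$. It is credited with the gain

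$$g_t^0=\Psi_{\eta'}(G_t+\hat\rho_t|_{S_j})-\Psi_{\eta'}(G_t).$$

The upper level has $KM$ *experts* $e=(y,s)$, where $y\in X$ and $0\le s<M$.

- For $t\le\tau_s$, expert $(y,s)$ follows the tracker. Its recommendation is $w_t^e=w_t$ and its gain is $g_t(e)=g_t^0$.
- For $t>\tau_s$, its recommendation $w_t^e$ is the point mass at $y$, and $g_t(e)=\hat\rho_t(y)$.

With $\eta=n^{-1/2}$, the seller sets

$$\pi_t=\pi_\eta\Big(\sum_{t'<t}g_{t'}\Big),\qquad q_t=\sum_e\pi_t(e)\,w_t^e,$$

and runs the experiment for $q_t$. The experts $(y,0)$ ensure that $q_t$ has full support.

#### 3.1.3 Proof of the upper bound

**Lemma 3.3.** *The strategy satisfies*

$$\mathbf E\max_{(y,s)}\Big[\sum_{t\le\tau_s}\hat\rho_t(b_t)+\sum_{t>\tau_s}\hat\rho_t(y)\Big]\le\mathbf E\sum_tx_t\chi_t+(c_1+2\varepsilon)nh+o(nh).$$

*Proof.* Since $\alpha>2/3$, we have $\eta'\|\hat\rho_t\|_\infty\le1/2$ for large $n$. Lemma 2.1 gives

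$$0\le g_t^0-\langle w_t,\hat\rho_t\rangle\le2\eta'\sum_yw_t(y)^{3/2}\hat\rho_t(y)^2\le\langle w_t,|\hat\rho_t|\rangle.\tag{10}$$

Thus $|g_t(e)|\le4\langle w_t^e,|Z_t|\rangle\le4C/h$ for every expert. Since $\pi_t(e)w_t^e\le q_t$, property 3 gives $\mathbf E_tg_t(e)^2\le16C/\pi_t(e)$. Applying Lemma 2.1 to the experts, as in Theorem 2.8, we obtain

$$\mathbf E\max_e\sum_tg_t(e)\le\mathbf E\sum_t\langle\pi_t,g_t\rangle+O(\sqrt{nKM}).\tag{11}$$

Let $\lambda_t$ be the total weight of the experts that follow the tracker at time $t$. Then $\lambda_tw_t\le q_t$, so $\lambda_tw_t(y)\,\mathbf E_t\hat\rho_t(y)^2\le4C$. By (10),

$$\mathbf E_t\big[\langle\pi_t,g_t\rangle-\langle q_t,\hat\rho_t\rangle\big]=\lambda_t\mathbf E_t\big[g_t^0-\langle w_t,\hat\rho_t\rangle\big]\le8C\sqrt{k/d}.\tag{12}$$

Over one batch, the tracker's gains telescope. Their sum is at least the sum of $\hat\rho_t(b_t)$ over that batch, minus $2\sqrt{kd}$. So the bracket in the lemma is at most $\sum_tg_t(y,s)+2B\sqrt{kd}$.

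Combine this with (11), (12) and (7). As $k=O(K/B)$, the error terms total

$$O\big(\sqrt{nKM}+n\sqrt{k/d}+B\sqrt{kd}\big)=O\big(n^{2/3}(\ln n)^{1/4}\big)=o(nh).\qquad∎$$

*Proof of Theorem 3.1.* Let $y$ be the best grid price in hindsight. Let $s$ be the largest index in $\{0,\dots,M-1\}$ such that $y\notin\mathcal L(\tau_s)$. It exists because $\mathcal L(0)$ is empty. Then

$$\sum_t\rho_t(y)\le\sum_{t\le\tau_s}\rho_t(b_t)+\sum_{t>\tau_s}\rho_t(y),$$

and either $s=M-1$ or $y\in\mathcal L(\tau_{s+1})$. Replacing $\rho$ by $\hat\rho$ on the right therefore decreases it by at most $E_1+E_2+E_3$, where

$$E_1=\max_{0\le s<M}\sum_{t\le\tau_s}\xi_t(b_t),\qquad E_2=\max_{0\le s<M,\ y\in X}\ \sum_{\tau_s<t\le\tau_{s+1}}\xi_t(y),$$

$$E_3=\max\Big\{0,\ \max_{1\le s<M,\ y\in\mathcal L(\tau_s)}\ \sum_{t>\tau_s}\xi_t(y)\Big\}.$$

We bound these in turn. Recall that $nh$ has the same order as $L/h^2$.

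Because of the delay, the conditioning in $\mathbf E_t$ fixes $b_t$. So (6) applies with $y=b_t$, and (1) gives $\mathbf EE_1\le h^{-2}\ln M=o(nh)$.

The term $E_2$ ranges over all prices, but covers only one epoch. Put $\theta=\sqrt M h^2$. The variable $\rho_t(y)-Z_{t,y}$ is at least $\xi_t(y)$. By properties 1 and 2, it has non-positive conditional mean, conditional second moment at most $8C/h$, and absolute value at most $1/\theta$ for large $n$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbf E_te^{\theta\xi_t(y)}\le e^{8C\theta^2/h}$. An epoch has at most $2n/M$ rounds, so (1) gives

$$\mathbf EE_2\le\frac{\ln(KM)+16Cnh^3}{\sqrt M\,h^2}=O\big(nh/\sqrt M\big)=o(nh).$$

Finally, $\mathcal L(\tau_s)$ is determined by time $\tau_s$. By (6), $\mathbf Ee^{h^2E_3}\le1+\sum_s\mathbf E|\mathcal L(\tau_s)|$. Jensen's inequality and Lemma 3.2 give

$$\mathbf EE_3\le h^{-2}\ln O(MB\ln^2n)=(1+o(1))L/h^2.$$

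By Lemma 3.3, the regret is at most $L/h^2+(c_1+2\varepsilon)nh+o(nh)$, including the loss from rounding to the grid. Apply (5) and let $\varepsilon\to0$. ∎

### 3.2 The two thresholds

*Proof of Theorem 1.2.* If $\alpha<1$, then $L=(\min\{1/3,1-\alpha\}+o(1))\ln n$, and Theorem 2.2 gives the lower bound. The upper bound is Theorem 3.1 when $2/3<\alpha<1$. When $\alpha\le2/3$, it follows from $V(n,d)\le V(n,1)$ and Theorem 2.8.

If $\alpha=1$, then $0\le V(n,d)\le V(n,\lceil n^{\alpha'}\rceil)$ for every $\alpha'<1$ and all large $n$. Let $\alpha'\to1$. ∎

*Proof of Theorem 1.3.* If $d\ne\Omega(n)$, then $n/d\to\infty$ along a subsequence. On it, Theorem 2.2 gives $V(n,d)/n^{2/3}\to\infty$.

If $d=\Omega(n)$, there are $O(1)$ batches. In each one, restart on the grid $X$ the strategy of [3], whose expected regret over $d$ rounds of oblivious rewards in $[0,1]$ is $O(\sqrt{dK})$. Conditional on the adversary's seed and the earlier batches, the valuations in the batch are fixed, so this bound applies. Regret against a single price is at most the sum of the regrets against the best price of each batch. The total is $O(\sqrt{nK}+n/K)=O(n^{2/3})$. ∎

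## References

[1] A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. In *Proc. COLT*, 2017.

[2] R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *Proc. ICML*, 2012.

[3] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *J. Machine Learning Research*, 11, 2010.

[4] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39, 2014.

[5] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 32, 2002.

[6] P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. In *Proc. COLT*, 2016.

[7] A. Blum, V. Kumar, A. Rudra, and F. Wu. Online learning in online auctions. In *Proc. SODA*, 2003.

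[8] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5, 2012.

[9] S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *Proc. STOC*, 2017.

[10] Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.

[11] V. Dani and T. Hayes. How to beat the adaptive multi-armed bandit. arXiv:cs/0602053, 2006.

[12] D. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields*, 99, 1994.

[13] D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *Proc. NeurIPS*, 2022.

[14] S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *Proc. NIPS*, 2016.

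[15] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *Proc. ICML*, 2009.

[16] R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for on-line posted-price auctions. In *Proc. FOCS*, 2003. Full version, 2007.

[17] A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications*, 38, 1993.

[18] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *Proc. COLT*, 2020.

[19] Y. Zhu and R. Nowak. On regret with multiple best arms. In *Proc. NeurIPS*, 2020.

## A Proof of Lemma 2.1

The objective is strictly concave, and the square root has infinite slope at zero. So the maximizer $\pi$ is unique and positive, and $G_i+1/(\eta\sqrt{\pi_i})$ has the same value $\beta$ for all $i$. Substituting gives $\Psi_\eta(G)=\beta+\sum_i\sqrt{\pi_i}/\eta$.

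The first inequality follows by using $\pi$ in the maximum that defines $\Psi_\eta(G+g)$. For the second, any probability vector $\pi'$ satisfies

$$\langle\pi',G+g\rangle+\frac2\eta\sum_i\sqrt{\pi_i'}=\beta+\sum_i\Big[\frac2\eta\sqrt{\pi_i'}-\pi_i'\Big(\frac1{\eta\sqrt{\pi_i}}-g_i\Big)\Big]\le\beta+\sum_i\frac{\sqrt{\pi_i}/\eta}{1-\eta\sqrt{\pi_i}\,g_i},$$

where each summand has been maximized over $\pi_i'\ge0$. Now use $1/(1-z)\le1+z+2z^2$ for $|z|\le1/2$. ∎

## B Proof of Lemma 2.6

Only the rounding of $v$ down to $X\cup\{0\}$ matters, so assume that $v$ lies in this finite set.

We may let $Z$ depend on auxiliary randomness. Indeed, for fixed $v$ the response $\chi$ is a function of $x$. Averaging each table entry over the auxiliary randomness, conditional on $x$, therefore replaces $Z$ by $\mathbf E[Z\mid x]$. By Jensen's inequality, this preserves all four properties.

**Reduction to a known demand curve.** Fix $C$ and $h$. The experiments that satisfy properties 1–3 for all $v$ are closed under random mixing. To each of them associate the vector, indexed by $v$, of left sides of property 4. These vectors form a convex set.

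Suppose that this set misses the open orthant in which all coordinates are less than $(c_1+\varepsilon)h$. A separating hyperplane then gives a distribution of $v$ under which every such experiment has average left side at least $(c_1+\varepsilon)h$.

It therefore suffices to fix a distribution of $v$, with demand curve $D$, and to construct an experiment that satisfies properties 1–3 *for every $v$* and satisfies property 4 strictly *on average*. The constants must not depend on $D$.

**Quantile coordinates.** Let $r=\max_{y\in X}yD(y)$, attained at $x^*$. Partition $(0,1]$ into intervals $P_y$ of length $q(y)$, in increasing order of $y$. For $u\in P_y$ put $Q(u)=y$ and $F(u)=D(y)$. Extend $F$ by $1$ for $u\le0$ and by $F(1)$ for $u>1$. Then $F$ is non-increasing, and $QF\le r$ on $(0,1]$.

For $W>0$, let $\varphi_W(s)=(2/W)(1-s/W)$ on $[0,W]$, and $\varphi_W=0$ elsewhere. This kernel satisfies

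$$\int\varphi_W=1,\qquad\int s\,\varphi_W(s)\,ds=\frac W3,\qquad\int\varphi_W^2=\frac4{3W}.\tag{13}$$

**Choice of bandwidths.** Let $\delta\le1/2$ be the reciprocal of an integer, to be chosen in terms of $\varepsilon$. Put $a=\sqrt{2/A}$. For $1\le j\le1/\delta$, *block* $j$ is the interval

$$\mathcal B_j=\{u\in(0,1]:(j-1)\delta<F(u)\le j\delta\},$$

with the points where $F=0$ added to $\mathcal B_1$.

Put $\bar y_1=1$, and $\bar y_j=\min\{1,r/((j-1)\delta)\}$ for $j\ge2$. Let $\sigma_j$ be the maximum of $z(1-z)$ on $[(j-1)\delta,j\delta]$. On block $j$ we then have $Q\le\bar y_j$ and $F(1-F)\le\sigma_j$.

Call block $j$ *poor* if $j\delta\le r-\delta$, and *competitive* otherwise. On a poor block, $r-QF\ge\delta$. For a competitive block, set

$$W_j=h\,(a\bar y_j^2\sigma_j+\delta).$$

Call $u$ *regular* if $u$ and $u-W_j$ both lie in the same competitive block $\mathcal B_j$, and in that case put $W(u)=W_j$. For all other $u\in(0,1]$ put $W(u)=\delta h$.

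We will need the estimate

$$\sum_{j\text{ competitive}}\delta\,\bar y_j^3\sigma_j\le A+4\delta.\tag{14}$$

To prove it, let $\psi(z)=\min\{1,r/z\}^3z(1-z)$, with $\psi(0)=0$. This function is $2$-Lipschitz and at most $1/4$ on $[0,1]$. For $z\in[(j-1)\delta,j\delta]$ we have

$$\bar y_j^3\sigma_j\le\psi((j-1)\delta)+\delta\le\psi(z)+3\delta.$$

When $j$ is competitive, this interval lies above $r-2\delta$. So the sum in (14) is at most $\int_r^1\psi+4\delta$. Finally, $\int_r^1\psi=r^2(1-r+r\ln r)\le A$, the integral being $0$ if $r=0$.

**The experiment.** Draw $U$ uniformly from $(0,1]$, and independently a bit $\omega$ that equals $1$ with probability $1-\delta$. Offer $Q(U)$ if $\omega=1$, and $x^*$ otherwise. Define

$$\bar F(u)=\int\varphi_{W(u)}(s)F(u-s)\,ds,$$

$$\zeta_u=\bar F(u)+\frac{\omega}{1-\delta}\,\varphi_{W(u)}(u-U)\,\big(\chi-F(U)\big),\qquad Z_y=\frac y{q(y)}\int_{P_y}\zeta_u\,du.$$

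**Property 1.** Fix $v$. Let $F_v(u)=\mathbf 1\{v\ge Q(u)\}$ on $(0,1]$, and $F_v(u)=1$ for $u\le0$. Since $F_v=F$ for $u\le0$ and $F_v$ is non-increasing,

$$\mathbf E\zeta_u=\int\varphi_{W(u)}(s)F_v(u-s)\,ds\ge F_v(u).$$

Averaging over $P_y$ gives property 1.

**Properties 2 and 3.** We have $|\zeta_u|\le1+2\varphi_{W(u)}(u-U)\le1+4/(\delta h)$, which bounds $|Z_y|$.

If $\lambda w\le q$, then $\langle w,|Z|\rangle\le1+2\Phi(U)$, where

$$\Phi(U)=\int_0^1\frac{w(Q(u))}{q(Q(u))}\,\varphi_{W(u)}(u-U)\,du.$$

Integrating over $U$ gives $\mathbf E\Phi\le1$. Taking $w$ to be a point mass shows that $\mathbf E|Z_y|\le3$.

The function $W$ takes at most $1+1/\delta$ values, so $\Phi\le(1+1/\delta)/\lambda$. Hence $\mathbf E(1+2\Phi)^2\le5+4(1+1/\delta)/\lambda$. Since $\lambda\le1$, both properties hold with $C=9+4/\delta$.

**Property 4 on average.** Now let $v$ have demand curve $D$. Given $U$ and $\omega=1$, the variable $\chi-F(U)$ has mean zero and variance $F(U)(1-F(U))$. Thus $\mathbf E\zeta_u=\bar F(u)$ and $\mathbf E\zeta_u^2\le1+\Sigma(u)$, where

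$$\Sigma(u)=\frac1{1-\delta}\int\varphi_{W(u)}(s)^2F(u-s)\big(1-F(u-s)\big)\,ds.$$

By Jensen's inequality, $\langle q,Z^2\rangle\le\int_0^1Q^2\zeta_u^2\,du$. The expected revenue is $\int_0^1QF+\delta\int_0^1(r-QF)$. So the average left side of property 4 is at most

$$\int_0^1Q\,(\bar F-F)\,du+\int_0^1\Big[\frac{h^2}2Q^2\Sigma-\delta(r-QF)\Big]du+\frac{h^2}2.\tag{15}$$

For the first integral, note that a non-increasing function $G$ on $\mathbb R$, with values in an interval of length $b$, satisfies

$$\int\big(G(u-s)-G(u)\big)\,du\le sb\qquad(s\ge0).$$

Apply this to $F$ clipped to $[(j-1)\delta,j\delta]$. If $u$ is a regular point of block $j$, clipping does not change $F$ on $[u-W_j,u]$. By (13), these points contribute at most $\bar y_j\delta W_j/3$. Applying the same inequality to $F$ itself shows that the points that are not regular contribute at most $\delta h/3$. By (14), the first integral is at most

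$$\frac{ah}3(A+4\delta)+\frac{2\delta h}3.$$

For the second integral, recall that $r-QF\ge0$. At a regular point of block $j$, (13) bounds the integrand by

$$\frac{h^2}{2(1-\delta)}\cdot\frac{4\bar y_j^2\sigma_j}{3W_j}\le\frac{2h}{3a(1-\delta)}.$$

At every other point, $\frac12h^2Q^2\Sigma\le h/(3\delta)$. On poor blocks, the integrand is therefore at most $h/(3\delta)-\delta^2$, which is negative for small $h$. The remaining points have measure at most $\sum_jW_j=O_\delta(h)$, and contribute $O_\delta(h^2)$.

Altogether, (15) is at most

$$\Big(\frac{aA}3+\frac2{3a}+O(\delta)\Big)h+O_\delta(h^2),$$

uniformly in $K$, $q$ and $D$. Our choice of $a$ gives $aA/3+2/(3a)=\frac23\sqrt{2A}=c_1$. Choosing first $\delta$ and then $h_0$ small enough makes the total strictly less than $(c_1+\varepsilon)h$. ∎
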